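# The Length of Swap Dynamics in Single-Peaked Housing Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a housing market with strict single-peaked preferences, truthful agents who keep performing mutually improving swaps end in a Pareto-optimal allocation. We ask how many swaps this takes. A planner who knows the preferences of the $n$ agents needs at most $n-1$. We prove that a selection heuristic, even a randomized one, needs $(\frac14-o(1))\,n\log_2 n$ swaps in the worst case if it only sees which resources each agent prefers to those she has held. Allowing longer cycles does not reduce the order of the number of transfers. The bound is tight up to a constant factor: when agents are numbered along the axis according to their initial resources, a deterministic heuristic that only sees which proposals succeeded performs at most $3n\lceil\log_2 n\rceil$ swaps. Finally, we construct a Pareto-optimal allocation that is one improving cycle away from the initial allocation and is reachable by improving swaps, but only by $\Omega(n^2)$ of them. This bound holds with full information and is also tight up to a constant factor.

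## 1 Introduction

This paper is about the cost of replacing trading cycles by bilateral exchanges. The setting is the *housing market* of Shapley and Scarf (1974), in which each agent owns one resource and must end with one. Preferences are *single-peaked*: the resources lie on a common axis, and each agent likes them less the further they lie from her favourite, on either side.

Beynier et al. (2021) make a strong case for *swap dynamics* in this domain. Any sequence of improving swaps that cannot be extended ends in a Pareto-optimal allocation. Moreover, the cycles used by Top Trading Cycle (TTC) and by Crawler (Bade, 2019) can all be broken into improving swaps. Long cycles, which are hard to coordinate, are therefore unnecessary.

Their experiments also show a drawback: each selection heuristic they test moves more resources than TTC does. This raises two questions. Could a better heuristic close the gap? And when a cycle can be broken into swaps, can this always be done with few of them? We answer both in the negative and determine the exact order of growth in each case.

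**Contributions.** The table gives the worst-case number of swaps in single-peaked housing markets. Only successful swaps are counted, and agents are truthful.

| Goal | Information available | Swaps |
|---|---|---|
| Some Pareto-optimal allocation | All preferences | $n-1$ |
| Some Pareto-optimal allocation | History of deals, with or without the agents' envy sets | $\Theta(n\log n)$ |
| A prescribed reachable Pareto-optimal allocation | All preferences | $\Theta(n^2)$ |

The first line is an easy benchmark. The other two are our results. The lower bound in the second line covers every heuristic studied by Beynier et al. (2021), including the one that uses ranks and the one that uses deals among three agents. The matching upper bound assumes that agents are numbered along the axis according to their initial resources, as in Crawler. The third line shows that the short simulations of TTC and Crawler cycles do not extend to all cycles that swaps can simulate.

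**Outline of the paper.** Section 2 discusses related works and Section 3 sets up the model. Section 4 proves the $\Omega(n\log n)$ bound, and Section 5 gives the heuristic that attains it. Section 6 constructs the allocation that requires quadratically many swaps. Section 7 concludes.

## 2 Related works

The number of deals in a negotiation was studied as a complexity measure by Endriss and Maudet (2005). Dunne (2005) showed that, with general utilities over bundles, simulating one deal by smaller rational deals can take exponentially many steps. Our last theorem is in the same spirit, but for one resource per agent and single-peaked preferences.

Damamme et al. (2015) and Beynier et al. (2021) proved that swap dynamics are efficient in the single-peaked domain. The latter measure the length of these dynamics experimentally. Brandt and Wilczynski (2024) study convergence in other domains and markets. Gourvès et al. (2017) introduced the problem of reaching a given allocation by swaps. With unrestricted preferences, it is NP-hard even when all agents can trade with each other (Müller and Bentert, 2020). Beynier et al. (2020) bound the communication needed to run Crawler and to check Pareto-optimality. We know of no earlier superlinear lower bound for either of our two questions in the single-peaked domain.

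We borrow several ideas. Proposition 1 is essentially the decomposition of permutations under metric-path costs of Farnoud and Milenkovic (2012). Section 4 adapts the classical counting bound for sorting. The left-to-right scan of Section 5 comes from Crawler, and the use of one agent as a hub from Beynier et al. (2021). In Section 6 we discard resources that an agent prefers to her target, as Müller and Bentert (2020) do.

## 3 Preliminaries

### 3.1 The model

There are $n\ge2$ agents $a_1,\dots,a_n$ and $n$ resources. An instance gives each agent a strict order over the resources and an initial resource. The initial allocation is $\pi^0$. A *deal* is a cyclic exchange among some agents, and a *swap* is a deal between two. A deal is *improving* if all its participants prefer what they receive. An allocation is *reachable* if a sequence of improving swaps leads to it from $\pi^0$. It is *Pareto-optimal* if no other allocation is at least as good for every agent.

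The *envy set* of an agent consists of the resources she prefers to the one she holds. The *envy graph* has an arc from $x$ to $y$ when $y$ is in the envy set of the holder of $x$. An allocation is Pareto-optimal exactly when this graph is acyclic.

Each improving swap raises the sum of the agents' ranks by at least two, so no sequence has more than $n(n-1)/2$ swaps. Logarithms are in base 2.

### 3.2 Single-peaked preferences

Except in Section 6, the resources are the integers $1,\dots,n$ and the axis is their natural order. An order is *single-peaked* if it decreases on both sides of its top resource. Hence an agent who prefers $y$ to $x$ also prefers to $x$ everything strictly between them, and her envy set lies on one side of the resource she holds. We use the following result.

**Fact 1** (Damamme et al., 2015; Beynier et al., 2021). *In a single-peaked instance, an allocation that admits no improving swap is Pareto-optimal.*

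### 3.3 Selection heuristics

A selection heuristic proposes deals one at a time. A proposal is *successful*, and is carried out, exactly when it is improving. The *history* lists the proposals made so far and says which were successful.

**Definition 1.** A heuristic is *history-based* if its proposals depend only on the set of agents, the history and, possibly, random bits. It is *envy-based* if they may also depend on the axis, on the allocations visited so far, and on the envy sets of all agents in each of these allocations.

An envy-based heuristic thus knows every agent's current rank and every deal that would succeed. Following Beynier et al. (2021), we count a successful deal among $k$ agents as $k$ *unit exchanges*.

Our benchmark is a planner with full information.

**Proposition 1.** *In a single-peaked instance where TTC uses $c$ cycles, counting those of size one, its outcome is reachable with $n-c$ swaps and no fewer.*

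*Proof.* In a TTC cycle of size $k\ge2$, each agent points to her favourite among the $k$ resources of the cycle. The leftmost agent points right and the rightmost points left. So two of these resources $x<y$, with none of the others between them, are such that the holder of $x$ points right and the holder of $y$ points left. By single-peakedness their swap is improving. It splits the cycle into two cycles of the same kind, so $k-1$ swaps suffice by induction. Conversely, a permutation with $c$ cycles is not a product of fewer than $n-c$ transpositions. ∎

Simple heuristics can be much slower.

**Example 1.** Let $n=2m$ and let $a_i$ hold $i$. The first $m$ agents prefer resources further right, and the others prefer resources further left. The round-robin heuristic that proposes $(a_1,a_2),(a_1,a_3),\dots,(a_2,a_3),\dots$ makes each $a_i$ with $i\le m$ swap with $a_{m+i},\dots,a_{2m}$. This gives $n(n+2)/8$ swaps.

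## 4 A lower bound for envy-based dynamics

We construct preferences for which receiving a resource reveals, on average, only a few bits about an agent's top resource.

Split the axis into two intervals whose sizes differ by at most one, and continue recursively. Each interval obtained is a *block*, named by the binary word of left and right choices leading to it. The *address* of a resource is the name of its singleton block. No address is a prefix of another. By Kraft's inequality and the balance of the splits, the total length $M$ of the addresses satisfies
$$n\log n\le M\le n(\log n+1).$$

For a resource $p$, the order $\succ^p$ ranks $x$ higher the longer its address agrees with that of $p$. Ties are broken by closeness to $p$. Since blocks are intervals, this order is single-peaked with top $p$.

**Observation 1.** *Under $\succ^p$, the envy set of the holder of $x\ne p$ is determined by $x$ and by the address of $p$ up to and including the first bit where the two addresses differ.*

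Indeed, this envy set consists of the block named by that prefix and the resources between this block and $x$.

**Example 2.** For $n=8$, the order $\succ^3$ is $3\succ4\succ2\succ1\succ5\succ6\succ7\succ8$. An agent holding $6$ has envy set $\{1,\dots,5\}$ whichever of $1,2,3,4$ is her top.

**Theorem 1.** *Let $a_i$ initially hold $i$ and have the order $\succ^{\tau(i)}$, where $\tau$ is a uniformly random permutation. For every envy-based heuristic, with deals of any size, the probability of reaching a Pareto-optimal allocation within*
$$\tfrac12\,n\log n-n\sqrt{3\log n}$$
*unit exchanges is at most $e^{-n}$.*

*Proof.* The tops are distinct, so the only Pareto-optimal allocation gives every agent her top. Fix the random bits of the heuristic, and suppose that it reaches this allocation after $U$ unit exchanges. We encode $\tau$ by a binary word.

At first, all bits of the addresses of the tops are covered. Whenever an agent gets a resource $x$, including at the start, we do the following, treating simultaneous events in the order of the agents' names.

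- If the uncovered part of her top's address is not a prefix of the address of $x$, we do nothing.
- Otherwise we uncover further bits one by one. We write $0$ for each bit that agrees with the address of $x$, and $1$ for a bit that differs. We stop after writing a $1$, or when her top's address is complete.

Every agent ends with her top, so the word has length exactly $M$. Resources are obtained $n+U$ times. Each of these events writes at most one $1$, and the $n$ events in which an agent obtains her top write none. The word thus has at most $U$ ones.

The word determines $\tau$. By Observation 1, the uncovered bits determine all envy sets at every moment. They therefore determine the next proposal and its success. So we can replay the execution while reading the word, and recover all the addresses.

By Hoeffding's inequality (1963), at most $2^M e^{-2\delta^2/M}$ words of length $M$ have at most $M/2-\delta$ ones. Take $\delta=\sqrt{3nM/2}$. As $2^M\le(2n)^n$ and $n!\ge(n/e)^n$,
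$$\Pr[\,U\le M/2-\delta\,]\le(2e)^n e^{-3n}\le e^{-n}.$$
Finally, $M/2\ge\frac12n\log n$ and $\delta\le n\sqrt{3\log n}$. Averaging over the random bits completes the proof. ∎

A swap is two unit exchanges, so every envy-based swap dynamic that reaches Pareto-optimality needs $(\frac14-o(1))\,n\log n$ swaps on some instance. On the same instances, $n-1$ swaps suffice by Proposition 1.

## 5 A history-based heuristic of optimal order

We now match Theorem 1 while using much less information. Throughout this section $a_i$ initially holds $i$, so the history determines the current allocation.

**Theorem 2.** *There is a deterministic history-based heuristic that, on every single-peaked instance where each $a_i$ initially holds $i$, reaches a Pareto-optimal allocation with at most $3n\lceil\log n\rceil$ swaps and $O(n^2\log^2n)$ proposals.*

### 5.1 The heuristic

The heuristic works in *runs*. In each run one agent, the *hub*, moves left for as long as she can. For each agent $b$ we keep an interval $[l_b,u_b]$ in which she may still trade, and we try to bisect it. Resources believed to be out of trade are *deactivated*.

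The difficulty is that a failed proposal does not say who refused it. We provisionally blame the hub's partner. If the hub later gets as far left as that partner's resource, the blame was deserved. Otherwise we withdraw it.

In Algorithm 1, $q$ always denotes the resource currently held by the hub $a$. A *median* of a nonempty set is an element with at most half of the set strictly on each side of it.

**Algorithm 1.**

```
all resources are active; all agents are pending
l_b ← 1 and u_b ← n for every agent b
while some agent is pending do                        (one run)
    a ← the pending agent holding the leftmost resource
    Clear(l_a)
    p ← q
    undo the steps (*) that this run made at resources x < p
    a is no longer pending

procedure Clear(y)
    while [y,q) contains an active resource do
        x ← leftmost active resource of [y,q);  b ← holder of x
        if (x,u_b] contains no active resource then
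            deactivate x                              (*)
        else
            t ← a median of the active resources of (x,u_b]
            Clear(t)
            propose the swap of a and b
            if it is successful then
                l_b ← x+1;  b becomes pending
                u_a ← (the resource a gave away) − 1
            else
                u_b ← min(t,q) − 1                    (*)
```

A call Clear($y$) only treats resources $x\ge y$, and when it returns, $[y,q)$ contains no active resource. During a run the hub only moves left. The agents on her left are not pending and have not moved in this run. No resource is reactivated before the end of the run.

The algorithm terminates. Nested calls have increasing arguments, and each iteration of a call deactivates $x$, moves the hub, or removes $t$ from $(x,u_b]$. The number of runs is at most $n$ plus the number of swaps.

### 5.2 Pareto-optimality

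Call a resource *frozen* if no cycle of the envy graph can be reached from it, and *live* otherwise. Swaps involve only live resources, so a frozen resource stays frozen. A resource is frozen whenever the envy set of its holder contains no live resource.

**Lemma 1.** *Between runs, the following hold.*

1. *Every inactive resource is frozen.*
2. *The live resources in the envy set of any agent $b$ lie in $[l_b,u_b]$.*
3. *An agent who is not pending prefers no live resource on her left.*

*During a run that ends with the hub at $p$, statement 2 holds for all agents holding resources $x\ge p$.*

*Proof.* The statements hold initially. Consider a run that ends at $p$, and let $z\le p$ be the leftmost resource that the hub likes at least as much as $p$. We show by induction on time that, during the run, statement 1 holds for the resources $x\ge z$ and statement 2 for their holders.

Suppose that $x\ge z$ is deactivated. Its holder $b$ prefers no live resource on her left, by statement 3. She prefers none on her right, since all resources of $(x,u_b]$ are inactive and hence frozen. So $x$ is frozen.

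Suppose that a proposal at $x\ge z$ fails. The hub prefers $z$ to $q$, and $z\le x<q$, so she prefers $x$ to $q$. It is therefore $b$ who refused, and by single-peakedness $b$ prefers no resource $y\ge q$. The resources of $[t,q)$ are inactive and hence frozen. So the new value of $u_b$ is valid.

Suppose that a proposal succeeds. The new envy set of $b$ is part of her old one, which lay on the right of $x$. Likewise, the hub's new envy set lies on the left of the resource she gave away. Both updates are valid.

Statements 1 and 2 thus hold for resources $x\ge p$ and their holders at the end of the run. On the left of $p$ nobody has moved, and the old values are restored, so they hold there too.

It remains to check statement 3 for the hub. Suppose she prefers a live resource $x<p$. Then $x\ge z$, so $x$ is active when Clear($l_a$) returns. Also $x\ge l_a$ by statement 2. This contradicts the return of that call. ∎

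When the algorithm stops, nobody is pending. By statement 3 there is no improving swap, so the allocation is Pareto-optimal by Fact 1.

### 5.3 Number of swaps

Let $\lambda(S)$ be the number of binary digits of $|S|$, with $\lambda(\emptyset)=0$. Passing from a nonempty set to a subset of at most half its size lowers $\lambda$ by at least one.

Fix an execution. The *scope* of an agent $b$ holding $x$ is the set of active resources of

- $[l_b,x)$, if her next swap in the execution takes her to the left;
- $(x,u_b]$, otherwise.

When computing scopes we ignore the steps that will be undone. Her *potential* is $\lambda$ of her scope, and is initially at most $\lceil\log n\rceil$.

Scopes never grow. This is clear for the steps (\*). When $b$ moves from $x$ to $q$, Lemma 1 gives $q\le u_b$, and her new scope is contained in $(x,q)$ or in $(q,u_b]$. When the hub moves from $q$ to $x$, we have $x\ge l_a$, and her new scope is contained in $[l_a,x)$ or in $(x,q)$.

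**Lemma 2.** *In a run that ends at $p$, consider an iteration that makes a proposal to an agent $b$ at $x\ge p$, with median $t$. The potential of $b$ drops during this iteration in each of the following cases:*

1. *the proposal succeeds and the next swap of $b$ takes her to the left;*
2. *$t\le q$ at the time of the proposal.*

*Proof.* By statement 3 of Lemma 1, the first swap of $b$ after the start of the iteration, if any, is to the right. So $t$ is a median of her scope. At the time of the proposal, $[t,q)$ contains no active resource. After a failure, or in case 1, her new scope therefore lies strictly on the left of $t$. In the remaining situation of case 2, it is contained in $(q,u_b]$ and lies strictly on the right of $t$. ∎

The main step is to pay for the swaps that were prompted by undeserved blame. We charge them to the hub.

**Lemma 3.** *A run with $k\ge1$ swaps lowers the total potential by at least $k-2$.*

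*Proof.* Let the hub hold $q_0>q_1>\dots>q_k=p$ in turn. Consider swap number $i<k$, made in a call Clear($y$). After it, $[y,q_i)$ contains no active resource, so the call returns. This is not the outermost call, since another swap is still to come. The next step is thus a proposal by the calling iteration, whose median is $y\le q_i$. We call this proposal the *follow-up* of swap $i$.

By case 2 of Lemma 2, each follow-up at a resource $x\ge p$ lowers the potential of an agent other than the hub. Let the other follow-ups take place at $x_1,\dots,x_r<p$, in this order. It suffices to show that the hub's potential drops by at least $r-1$. We may assume $r\ge1$.

All $r$ of these proposals fail, as the hub never goes left of $p$. Let $W_h$ be the set of active resources strictly between $x_h$ and the hub at the $h$-th of them. It contains $p$, because $p$ stays active until the hub takes it.

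After this failure, the active resources of $(x_h,u_b]$ are exactly those of $W_h$. The current call therefore starts a new iteration at $x_h$, chooses a median $t$ of $W_h$, and calls Clear($t$). We claim that, for $h<r$, the set $W_{h+1}$ is a subset of $W_h$ lying strictly on one side of $t$.

- If $t\le p$, then Clear($t$) cannot return before the hub holds $p$. The follow-up at $x_{h+1}$ is made while she is still on the right of $p$, so it is made inside this call. Hence $x_{h+1}\ge t$, and the claim follows.
- If $t>p$, all proposals inside Clear($t$) are at resources greater than $p$. So the follow-up at $x_{h+1}$ comes after this call has returned, and $W_{h+1}$ lies on the left of $t$. The call that treats $x_h$ cannot return before the hub holds $p$, and from now on it only treats resources $x\ge x_h$. Hence $x_{h+1}\ge x_h$, and the claim follows again.

Thus $\lambda(W_r)\le\lambda(W_1)-(r-1)$. The set $W_1$ is contained in the hub's scope at the start of the run. At the end, her next swap is not to the left, by Lemma 1. Her scope then consists of the active resources of $(p,q_{k-1})$, and these belong to $W_r$. So her potential drops by at least $r-1$. ∎

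*Proof of Theorem 2.* Call a run *productive* if it contains a swap. The hub's potential is positive at the start of such a run. Between two productive runs with the same hub, she must move right, by statement 3 of Lemma 1. The last such move lowers her potential, by case 1 of Lemma 2. Hence there are at most $n\lceil\log n\rceil$ productive runs.

The total potential is initially at most $n\lceil\log n\rceil$ and never increases. By Lemma 3, the number of swaps is at most $2n\lceil\log n\rceil+n\lceil\log n\rceil$.

There are consequently $O(n\log n)$ runs. Within a run, each failed proposal to $b$ at least halves the number of active resources of $(x,u_b]$, and a successful one is the last proposal to her. So each run makes at most $n\lceil\log n\rceil$ proposals. ∎

If every pair must be proposed before stopping, as in the full coverage condition of Beynier et al. (2021), one can append a round of proposals, all of which fail.

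## 6 Reaching a prescribed allocation

A cycle of size $k$ used by TTC can be simulated by $k-1$ swaps (Proposition 1). The same holds for Crawler (Beynier et al., 2021). We now show that other cycles need a constant fraction of the maximum possible number of swaps.

**Theorem 3.** *For every $m\ge1$ there is a single-peaked instance with $n=31m+1$ agents and an allocation $\pi^*$ such that:*

1. *$\pi^*$ is Pareto-optimal and results from $\pi^0$ by a single improving deal;*
2. *$\pi^*$ is reachable;*
3. *every sequence of improving swaps from $\pi^0$ to $\pi^*$ has at least $12m^2>(n-1)^2/81$ swaps.*

### 6.1 The instance

We give each resource a *side*, left or right, and a distinct integer *height*. The axis lists the left side by increasing height and then the right side by decreasing height. Any order that increases with height on each side is then single-peaked.

Let $w=12m$ and $N=15m+1$. There are $N$ *main* resources, identified with their heights $1,\dots,N$. Odd ones are on the left and even ones on the right. The remaining $16m$ resources are called *spots*.

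All main resources but one will be held by agents called *ferries* and *jumpers*. The remaining one is the *vacancy*. Other agents, the *travellers*, will hold the vacancy one after the other and force it to go down and up $4m$ times. The jumpers can provide only three quarters of the total ascent, and a ferry can raise the vacancy only by one.

Define
$$c_{4s+e}=3s+e\quad(0\le s<m,\ 1\le e\le4),\qquad c_{4m+1}=3m+1.$$
For $g=1,\dots,4m$ there are four spots:

| Spot | Height | Side |
|---|---|---|
| $\alpha_g$ | $-2g$ | that of $c_g$ |
| $\beta_g$ | $-2g-1$ | opposite to $c_g$ |
| $\gamma_g$ | $N+2g-1$ | opposite to $c_{g+1}$ |
| $\delta_g$ | $N+2g$ | that of $c_{g+1}$ |

The spots $\alpha_g,\beta_g$ are *low*, and $\gamma_g,\delta_g$ are *high*. For notation, put $\delta_0=w+1$ and $\alpha_{4m+1}=N$. These two are main resources.

We describe each agent by a *list*, in increasing order of preference. It starts with her initial resource and ends with her *target*, the resource she receives in $\pi^*$.

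- **Ferry $f$**, for $1\le f\le w$: the resources $f,\dots,f+3m+1$ by increasing height, except that $f+3s+1$ comes just before $f+3s$ for $s=1,\dots,m$. Her target is $f+3m$.
- **Jumper $k$**, for $1\le k\le3m$: the resource $k+w+1$, then $k$.
- **Descender $g$**, for $1\le g\le4m+1$: the resources on the side of $c_g$, from $\delta_{g-1}$ down to $\alpha_g$.
- **Lower messenger $g$**, for $1\le g\le4m$: the resources on the side of $c_g$, from $\alpha_g$ up to $c_g$, then $\beta_g$.
- **Climber $g$**, for $1\le g\le4m$: the low spots on the side of $\beta_g$, from $\beta_g$ upwards, then all resources from $1$ up to $\gamma_g$ by increasing height.
- **Upper messenger $g$**, for $1\le g\le4m$: the spot $\gamma_g$, then the resources on the side of $c_{g+1}$, from $c_{g+1}+w$ up to $\delta_g$.

The last four kinds are the travellers. There are $12m+3m+(16m+1)=n$ agents.

The lists extend to single-peaked orders as follows. The list of a descender is an interval of the axis with her target at one end. We make the target her top, and rank all other resources below the list, in a single-peaked way.

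Every other list meets both sides, and on each side it runs upwards through consecutive resources. On each side, we rank the resources lower than the listed ones below the list, and the higher ones above it. Within each of these two groups we rank by height. The resulting order increases with height on each side.

In all cases the list is a consecutive part of the order. This has the following consequence.

**Observation 2.** *In a sequence of improving swaps ending at $\pi^*$, each agent only holds resources from her list, and she does not move after reaching her target.*

Rename $\delta_0,\alpha_1,\beta_1,\gamma_1,\delta_1,\alpha_2,\dots,\delta_{4m},\alpha_{4m+1}$ as $z_0,\dots,z_{16m+1}$. Let $T_i$ be the traveller who starts at $z_i$. Her target is $z_{i+1}$. The lists have three properties.

- **(P1)** The lists of ferries and jumpers contain no spot.
- **(P2)** A spot $z_k$ in the list of $T_i$ satisfies $k\le i+1$. This is because later low spots are lower and later high spots are higher.
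- **(P3)** For $1\le i<16m$, the spot $z_i$ is not in the list of $T_{i+1}$. Indeed, a lower messenger lists no high spot and an upper messenger lists no low spot. Climber $g$ does not list $\alpha_g$, and descender $g+1$ does not list $\gamma_g$, as these spots are on the wrong side.

### 6.2 Proof of Theorem 3

*Statement 1.* By inspection of the lists, every resource that an agent prefers to her target is higher than this target. The envy graph of $\pi^*$ is therefore acyclic.

Consider the permutation that sends each initial resource to its holder's target. It contains the path $w+1\to z_1\to\dots\to z_{16m}\to N$. If we contract this path to a single step, we obtain $h\mapsto h+3m$ modulo $N$ on the main resources. As $\gcd(3m,15m+1)=1$, the permutation is a single cycle. Everyone prefers her target, so this deal is improving.

*Statement 2.* We first describe the route of the vacancy, in rounds $s=0,\dots,m-1$. At the start of round $s$, ferry $f$ holds $f+3s$ and the vacancy is $3s+w+1$. For $e=1,\dots,4$ in turn, with $g=4s+e$, we do the following.

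- The vacancy descends from $c_g+w$ to $c_g$ in steps of four. This raises by four each ferry in one residue class modulo four.
- If $e\le3$, jumper $c_g$ takes her target, and the vacancy rises to $c_g+w+1=c_{g+1}+w$.
- If $e=4$, the ferries now hold $c_g+1,\dots,c_g+w$. The vacancy rises in steps of one to $c_g+w=c_{g+1}+w$, which lowers every ferry by one.

For $m=1$, for instance, the route is
$$13,9,5,1,\ \ 14,10,6,2,\ \ 15,11,7,3,\ \ 16,12,8,4,\ \ 5,6,7,\dots,16.$$

In round $s$, ferry $f$ goes from $f+3s$ to $f+3s+4$ and then to $f+3s+3$. Both moves are improving for her. After the last round, all ferries and jumpers hold their targets and the vacancy is $N$.

Descender $g$ holds the vacancy during descent $g$, and climber $g$ holds it during the following ascent. Their moves are improving. Call *handover* a swap in which $T_i$ gives the vacancy to $T_{i+1}$ in exchange for $z_{i+1}$. After descent $g$, two handovers pass $c_g$ to lower messenger $g$ and then to climber $g$. After the ascent, two more pass $c_{g+1}+w$ to upper messenger $g$ and then to descender $g+1$. Each handover is improving, since the resource passed is in the lists of both travellers. The last descender receives her target $N$, and $\pi^*$ is reached.

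*Statement 3.* Consider any sequence of improving swaps from $\pi^0$ to $\pi^*$. We claim that at every moment there is a *current* traveller $T_i$ such that:

- the earlier travellers hold their targets;
- the later travellers hold their initial spots;
- $T_i$, the ferries and the jumpers hold the main resources.

This is true initially, with $i=0$, and swaps between main resources preserve it. Consider a swap that involves a spot. By Observation 2, this spot is some $z_k$ held by $T_k$ with $k>i$. If both resources are spots, take $k$ to be the larger index. By (P1), the other agent is then a traveller $T_j$ with $i\le j<k$, and (P2) gives $j=k-1$. If $j>i$, then $T_k$ receives $z_{k-1}$, which contradicts (P3). So $j=i$ and the swap is a handover. This proves the claim.

Every traveller thus becomes current, in order. Handovers leave the vacancy where it is. It moves only when the current traveller swaps with a ferry or a jumper, and it then rises by exactly as much as that agent falls.

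While lower messenger $g$ is current, the vacancy is at most $c_g$, by Observation 2. While upper messenger $g$ is current, it is at least $c_{g+1}+w$. The upward moves of the vacancy therefore add up to at least
$$\sum_{g=1}^{4m}(c_{g+1}+w-c_g)=4mw+3m.$$

Each jumper moves once and falls by $w+1$, so the jumpers account for at most $3m(w+1)$. The ferries must account for the remaining $mw$. In an improving swap, a ferry falls by at most one. Hence there are at least $mw=12m^2$ swaps. ∎

Other values of $n$ are obtained by adding agents who hold their top resources. These resources are placed at one end of the axis and ranked last by the original agents. Together with the upper bound $n(n-1)/2$, this shows that the worst-case distance to a reachable Pareto-optimal allocation is $\Theta(n^2)$.

## 7 Conclusion

In single-peaked housing markets, swaps are enough for efficiency, but their number depends on what is known and on what is asked. No envy-based heuristic can achieve the linear number of transfers of TTC. The loss is logarithmic, and the success or failure of proposals is enough to achieve this order when agents are numbered along the axis. If the outcome is prescribed, even a fully informed planner may need quadratically many swaps to reproduce a single cycle.

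Several questions remain open. The leading constant in the $\Theta(n\log n)$ bound lies between $1/4$ and $3$. We do not know whether $O(n\log n)$ swaps suffice for a history-based heuristic when the agents' names say nothing about the axis. In particular, the heuristic that draws pairs uniformly at random is subject to Theorem 1, but we do not determine its worst-case expected length.
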